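\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\kb}{\overline{k}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\title{Nash Equilibria of Decentralized Gain Selection\\ in Passive Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game in which each player of a linear network feeds back its own output through a bounded nonnegative scalar gain and pays a quadratic cost. Jiang, Cui, Zhang, and Cort\'es proved that a pure strategy Nash equilibrium exists when each player owns one state, the state matrix is symmetric and negative definite, and the initial state is white. We prove existence for every passive network and every initial distribution with finite second moments. The network may be nonsymmetric or marginally stable, and it may have unobserved states. With one state per player, a symmetric negative semidefinite state matrix, and a white initial state, we prove that the equilibrium is unique. This settles the conjecture of Jiang et al.\ and removes its diagonal dominance hypothesis. In that setting we also give an updating rule in which each of the $n$ players observes only the exact value of its own cost. From an explicit initialization, it brings every player within a factor $1+\varepsilon$ of its best response cost in $\lceil\log_{3/2}(n/\varepsilon)\rceil$ stages. Counterexamples show that closed-loop stability alone does not give existence, and that uniqueness can fail without symmetry, whiteness, or semidefiniteness.
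\end{abstract}

\section{Introduction}

The feedback gains in a large network are often set by separate owners. Each owner measures a local signal and cares about local performance, while the physical coupling makes that performance depend on everybody's gain. Droop control in power grids is a typical example. One would like to know whether such a network has a set of gains from which nobody wishes to deviate, and whether the owners can find it without communicating.

Linear quadratic (LQ) games are the standard model for these questions~\citep{basar}. For a single controller with access to the whole state, policy gradient finds the optimal gain~\citep{fazel}. With several players it may avoid equilibria or cycle, even when all of them see the whole state~\citep{mazumdar,thommes}.

When the players have only local information, existence of an equilibrium is already difficult. \citet{hosseinirad} prove it for finite-horizon potential games with decoupled dynamics, and \citet{plank} construct distributed equilibria from a potential function when the cost interactions are symmetric. For networked games with output feedback, \citet{roy} point out that existence can be unclear even in small examples, and they study guaranteed cost equilibria instead.

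The closest work is that of \citet{jiang}, who introduced the game considered here. In their model, player $i$ applies $u_i=-k_ix_i$ to the system $\dot x=Ax+u$. Their main theorem gives a pure strategy Nash equilibrium if $A$ is symmetric and negative definite and $\E[x(0)x(0)^T]=I$. These hypotheses yield a closed-form cost that is convex in the player's gain. They conjecture uniqueness when $A$ is also strictly diagonally dominant, and prove it for two players with no control penalty. They also leave open the case of initial states that are not white. We know of no later work that settles either question.

In this paper, we prove that an equilibrium exists in every passive network, for any initial distribution with finite second moments (Theorem~\ref{thm:exist}). Each player still chooses one bounded nonnegative gain, but its output may be a vector. The theorem covers stable positive systems, consensus on strongly connected directed graphs, and linearized swing dynamics. In the model of \citet{jiang} with a white initial state, we then prove uniqueness for every symmetric negative semidefinite $A$, with any number of players and any control penalties (Theorem~\ref{thm:unique}). This contains their conjecture. Under the same hypotheses, and with exact cost observations, a decentralized rule without step sizes converges to the equilibrium at a geometric rate that does not depend on the network (Theorem~\ref{thm:learn}). Four counterexamples show what can go wrong when the hypotheses are removed (Theorem~\ref{thm:limits}).

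Existence rests on a change of variable. Without symmetry, a player's cost need not be convex in its gain $k_i$. We show that passivity makes it convex in $k_i^2/(1+\rho_ik_i^2)$, where $\rho_i$ is the player's control penalty. This variable does not involve the other players, so a fixed point argument applies. Convex formulations are known for $H_2$ design over dynamic passive controllers through the Youla parameter~\citep{scruggs}, but here the controller must remain a static gain.

Section~\ref{sec:model} defines the game. Section~\ref{sec:nash} treats existence, uniqueness, and the counterexamples. Section~\ref{sec:learning} analyzes the updating rule, and Section~\ref{sec:conclusion} lists the questions that remain.

\section{Problem Setup}\label{sec:model}

A network with $n$ players and state $x(t)\in\real^N$ evolves according to
\begin{equation}\label{eq:sys}
\dot x=Ax+\sum_{i\in[n]}B_iu_i,\qquad y_i=C_ix,
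\end{equation}
where $u_i(t),y_i(t)\in\real^{m_i}$ are the input and output of player $i$.\footnote{We write $[n]:=\{1,\dots,n\}$, $\iota:=\sqrt{-1}$, $\dagger$ for the conjugate transpose, $\circ$ for the entrywise product, and $e_i$ for the $i$th standard basis vector. Diagonal dominance is by rows.} We call the network \emph{nodal} if $N=n$ and $B_i=C_i^T=e_i$. This is the model of \citet{jiang}.

\begin{ass}[Passivity]\label{ass:passive}
There are a symmetric matrix $H\succ0$ and scalars $d_i>0$ such that $A^TH+HA\preceq0$ and $HB_i=d_iC_i^T$ for all $i\in[n]$.
\end{ass}

This is passivity in the sense of \citet{willems}, with storage $x^THx/2$ and supply rate $\sum_id_iy_i^Tu_i$. We call the network \emph{strictly passive} if Assumption~\ref{ass:passive} holds with $A^TH+HA\prec0$.

\begin{rem}[Networks that are covered]\label{rem:examples}
For a nodal network, Assumption~\ref{ass:passive} asks for a positive diagonal $H$ with $A^TH+HA\preceq0$. It holds in the following cases.
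\begin{itemize}
\item If $A+A^T\preceq0$, take $H=I$. This includes the assumption of \citet{jiang}.
\item If $-A$ is the Laplacian of a strongly connected directed graph, put its positive left null vector on the diagonal of $H$. Then $-(A^TH+HA)$ is a symmetric Laplacian.
\item If $A$ is Hurwitz with nonnegative off-diagonal entries, it has a diagonal Lyapunov matrix~\citep{rantzer}, so the network is strictly passive.
\item If $A$ is strictly diagonally dominant with negative diagonal, the network is again strictly passive. Indeed, the previous case applies to the matrix $\tilde A$ obtained by taking absolute values off the diagonal, and $v^THAv\le|v|^TH\tilde A|v|$.
\end{itemize}
A network that is not nodal is given by the swing dynamics $M\dot y=-Dy-Ef+u$, $\dot f=\Lambda E^Ty$, with frequencies $y$, line flows $f$, incidence matrix $E$, and diagonal $M,\Lambda\succ0$, $D\succeq0$. Here one takes $H=\diag(M,\Lambda^{-1})$ and $d_i=1$. \hfill$\square$
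\end{rem}

Player $i$ chooses an action $k_i\in[0,\kb_i]$, where $0<\kb_i<\infty$, and applies $u_i=-k_iy_i$. The profile $k=(k_i,k_{-i})$ gives the closed-loop matrix $A_k:=A-\sum_jk_jB_jC_j$. In the nodal case, $A_k=A-K$ with $K:=\diag(k)$. Assumption~\ref{ass:passive} gives
\begin{equation}\label{eq:lyap}
A_k^TH+HA_k=A^TH+HA-2\sum_jd_jk_jC_j^TC_j\preceq-2\sum_jd_jk_jC_j^TC_j .
\end{equation}

\begin{rem}[Closed-loop stability]
By \eqref{eq:lyap}, all closed-loop trajectories of a passive network are bounded. If $A$ is also Hurwitz, as it is under strict passivity, then so is every $A_k$. Indeed, if $A_kv=\lambda v$ with $\operatorname{Re}\lambda\ge0$, then \eqref{eq:lyap} forces $k_jC_jv=0$ for all $j$, so $Av=\lambda v$ and $v=0$. \hfill$\square$
\end{rem}

The initial state is random, with finite second moment $\Sigma:=\E[x(0)x(0)^T]$. It is \emph{white} if $\Sigma=I$. Given a penalty $\rho_i\ge0$, the cost of player $i$ is
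\begin{equation}\label{eq:cost}
J_i(k):=\E\int_0^\infty\big(\|y_i\|^2+\rho_i\|u_i\|^2\big)\dd t=(1+\rho_ik_i^2)V_i(k),\qquad V_i(k):=\E\int_0^\infty\|y_i\|^2\dd t .
\end{equation}
Costs take values in $[0,\infty]$. Wherever $A_k$ is Hurwitz, they are given by a Lyapunov equation and are finite and continuous. A profile $k^*$ is a pure strategy Nash equilibrium if $J_i(k^*)\le J_i(\kappa,k_{-i}^*)$ for all $i\in[n]$ and $\kappa\in[0,\kb_i]$.

Our results on uniqueness and learning use the following stronger assumption.

\begin{ass}[Symmetric nodal network]\label{ass:sym}
The network is nodal, $A=A^T\preceq0$, and $\Sigma=I$.
\end{ass}

\section{Pure Strategy Nash Equilibria}\label{sec:nash}

We first prove existence under Assumption~\ref{ass:passive} and uniqueness under Assumption~\ref{ass:sym}. We then examine what happens without these assumptions.

\subsection{Existence of Nash Equilibrium}

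\begin{thm}[Existence in passive networks]\label{thm:exist}
Under Assumption~\ref{ass:passive}, for every $\Sigma\succeq0$ and all $\rho_i\ge0$, the game has a pure strategy Nash equilibrium at which every player's cost is finite.
\end{thm}

We treat strictly passive networks first and reach the general case by a limit. The first step isolates the dependence of a player's cost on its own gain, one frequency at a time.

\begin{lem}[Individual costs in the frequency domain]\label{lem:freq}
Let the network be strictly passive, and fix $i$ and $k_{-i}$. Put $F:=A_{(0,k_{-i})}$ and
\[
R(\omega):=(\iota\omega I-F)^{-1},\qquad G(\omega):=C_iR(\omega)B_i,\qquad w(\omega):=C_iR(\omega)x(0).
\]
Then $G+G^\dagger\succeq0$ for all $\omega\in\real$, with strict inequality in the nodal case, and
\begin{equation}\label{eq:freq}
V_i(k_i,k_{-i})=\frac1{2\pi}\,\E\int_\real w^\dagger\big[I+k_i(G+G^\dagger)+k_i^2GG^\dagger\big]^{-1}w\dd\omega .
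\end{equation}
\end{lem}

\begin{proof}
Since $d_iC_i=B_i^TH$,
\[
d_i(G+G^\dagger)=B_i^T(HR+R^\dagger H)B_i=-(RB_i)^\dagger(F^TH+HF)(RB_i).
\]
By \eqref{eq:lyap} and strict passivity, $F^TH+HF\prec0$. The right-hand side is therefore positive semidefinite, and it is positive when $B_i=e_i$. In particular, $I+k_iG$ is invertible.

The closed loop is stable and reads $\dot x=Fx-k_iB_iy_i$. The Fourier transform of $y_i$, extended by zero to $t<0$, thus satisfies $\hat y_i=w-k_iG\hat y_i$. Hence
\[
\|\hat y_i\|^2=\|(I+k_iG)^{-1}w\|^2=w^\dagger\big[(I+k_iG)(I+k_iG)^\dagger\big]^{-1}w,
\]
and Plancherel's theorem gives \eqref{eq:freq}.
\end{proof}

The matrix inverted in \eqref{eq:freq} is a quadratic polynomial in $k_i$ with positive semidefinite coefficients. This leads to the central lemma.

\begin{lem}[Convexity after a change of variable]\label{lem:convex}
Let the network be strictly passive, and fix $i$ and $k_{-i}$. Then $V_i$ is nonincreasing in $k_i$, and $J_i$ is a convex function of
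\[
z_i:=\frac{k_i^2}{1+\rho_ik_i^2}.
\]
If the network is nodal and $\Sigma\succ0$, both the monotonicity and the convexity are strict.
\end{lem}

\begin{proof}
The matrix inverted in \eqref{eq:freq} is positive definite and nondecreasing in $k_i$, so $V_i$ is nonincreasing. Next, we have
\[
\frac1{1+\rho_ik_i^2}=1-\rho_iz_i,\qquad \frac{k_i}{1+\rho_ik_i^2}=\sqrt{z_i(1-\rho_iz_i)} .
\]
Moving the factor $1+\rho_ik_i^2$ of \eqref{eq:cost} inside the inverse gives $J_i=\frac1{2\pi}\E\int_\real w^\dagger\Gamma(z_i)^{-1}w\dd\omega$, where
\begin{equation}\label{eq:Gamma}
\Gamma(z):=(1-\rho_iz)I+\sqrt{z(1-\rho_iz)}\,(G+G^\dagger)+z\,GG^\dagger\succ0 .
\end{equation}
The first and last terms are affine in $z$. The function $\sqrt{z(1-\rho_iz)}$ is strictly concave, and $G+G^\dagger\succeq0$. Thus $v^\dagger\Gamma(z)v$ is concave in $z$ for every complex vector $v$. It follows that
\[
w^\dagger\Gamma(z)^{-1}w=\sup_v\big\{2\operatorname{Re}(v^\dagger w)-v^\dagger\Gamma(z)v\big\}
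\]
is a supremum of convex functions of $z$, and hence convex. Integration and expectation preserve convexity.

In the nodal case, $G+G^\dagger$ is a positive scalar. The bracket in \eqref{eq:freq} is then strictly increasing in $k_i$. Also, $\Gamma$ is positive and strictly concave, so $1/\Gamma$ is strictly convex. If $\Sigma\succ0$, then $\E|w(\omega)|^2>0$ for all $\omega$, and the strict statements follow.
\end{proof}

\begin{rem}[The change of variable is needed]
Consider the strictly passive nodal network with $A=\left[\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right]$, $\Sigma=I$, and $\rho_1=1$. Then
\[
J_1(k_1,0)=\frac{1+k_1^2}{2(k_1+1)}\Big(1+\frac1{k_1+2}\Big)=\frac12\Big(k_1+\frac4{k_1+1}-\frac5{k_1+2}\Big),
\]
which is strictly concave for large $k_1$. The convexity in $k_i$ used by \citet[Lemma~2]{jiang} therefore does not extend to nonsymmetric networks. \hfill$\square$
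\end{rem}

Without strict passivity, the closed loop may have undamped modes and costs may be infinite. A player who uses a positive gain is protected from this.

\begin{lem}[Continuity at positive gains]\label{lem:cont}
Under Assumption~\ref{ass:passive}, $V_i$ is finite and jointly continuous at every profile $k$ with $k_i>0$.
\end{lem}

\begin{proof}
Integrating \eqref{eq:lyap} along a trajectory gives, for every profile and every initial state,
\begin{equation}\label{eq:energy}
2\sum_jd_jk_j\int_0^\infty\|y_j\|^2\dd t\le x(0)^THx(0).
\end{equation}
So $V_j(k)\le\tr(H\Sigma)/(2d_jk_j)$ whenever $k_j>0$. Since $k_i>0$, \eqref{eq:energy} also shows that $t\mapsto C_ie^{A_kt}$ is square integrable. Its entries are exponential polynomials, so they decay exponentially. Hence $c_j:=\int_0^\infty\|C_ie^{A_kt}B_j\|\dd t$ is finite for all $j$.

Let $y_j'$ be the outputs under another profile $k'$, from the same initial state. Variation of constants gives
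\[
y_i'(t)-y_i(t)=\sum_j(k_j-k_j')\int_0^tC_ie^{A_k(t-r)}B_j\,y_j'(r)\dd r .
\]
For $k'$ close to $k$, every $j$ with $k_j'\ne k_j$ has $k_j'>0$. Young's convolution inequality and the bound on $V_j(k')$ yield
\[
\big|V_i(k')^{1/2}-V_i(k)^{1/2}\big|\le\sum_{j:\,k_j'\ne k_j}c_j\Big(\frac{\tr(H\Sigma)}{2d_j}\Big)^{1/2}\frac{|k_j'-k_j|}{(k_j')^{1/2}} .
\]
The last fraction tends to zero as $k'\to k$. This is clear if $k_j>0$, and if $k_j=0$ the fraction equals $(k_j')^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
For $\delta>0$, replace $A$ by $A-\delta I$. The resulting network is strictly passive. Its costs $J_i^\delta$ and $V_i^\delta$ are obtained by inserting $e^{-2\delta t}$ in the integrals in \eqref{eq:cost}, so they increase to $J_i$ and $V_i$ as $\delta\downarrow0$.

By \citet[Theorem~1]{rosen}, a game has a pure strategy equilibrium if its action sets are compact intervals and each cost is jointly continuous and convex in the player's own action. The map $k_i\mapsto z_i$ is a homeomorphism of $[0,\kb_i]$ onto a compact interval. By Lemma~\ref{lem:convex}, the theorem applies to the costs $J_i^\delta$ in the variables $z_i$, and it gives an equilibrium $k^\delta$.

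Choose a sequence $\delta\downarrow0$ along which $k^\delta$ converges to some $k^*$. For $\kappa\in(0,\kb_i]$,
\[
J_i(k^*)\le\liminf J_i^\delta(k^\delta)\le\liminf J_i^\delta(\kappa,k_{-i}^\delta)\le\lim J_i(\kappa,k_{-i}^\delta)=J_i(\kappa,k_{-i}^*)<\infty .
\]
The four steps use Fatou's lemma, the equilibrium property, $J_i^\delta\le J_i$, and Lemma~\ref{lem:cont}.

It remains to consider the deviation to zero. By Lemma~\ref{lem:convex}, $V_i$ is a pointwise limit of functions that are nonincreasing in $k_i$. Hence
\[
J_i(k^*)\le(1+\rho_i\kappa^2)V_i(\kappa,k_{-i}^*)\le(1+\rho_i\kappa^2)J_i(0,k_{-i}^*)
\]
for all $\kappa\in(0,\kb_i]$. Letting $\kappa\downarrow0$ completes the proof.
\end{proof}

\subsection{Uniqueness of Nash Equilibrium}

Conjecture~1 of \citet{jiang} asserts uniqueness for nodal networks with $\Sigma=I$ in which $A$ is symmetric and strictly diagonally dominant with negative diagonal. Such a matrix is negative definite, so the next theorem contains the conjecture.

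\begin{thm}[Uniqueness in symmetric nodal networks]\label{thm:unique}
Under Assumption~\ref{ass:sym}, for every $n$ and all $\rho_i\ge0$, the game has exactly one pure strategy Nash equilibrium $k^*$. All its entries are positive, so $A_{k^*}$ is Hurwitz.
\end{thm}

In this setting the opponents affect player $i$ only through the number
\begin{equation}\label{eq:s}
s_i(k_{-i}):=\inf\Big\{-v^TAv+\sum_{j\ne i}k_jv_j^2\;:\;v\in\real^n,\ v_i=1\Big\}\in\big[0,|a_{ii}|\big].
\end{equation}
The upper bound comes from $v=e_i$.

\begin{lem}[Best responses]\label{lem:br}
Under Assumption~\ref{ass:sym}, and with $1/0:=\infty$,
\begin{equation}\label{eq:Jsym}
J_i(k)=\frac{1+\rho_ik_i^2}{2\big(k_i+s_i(k_{-i})\big)} .
\end{equation}
The unique best response of player $i$ is $b_i(s_i(k_{-i}))>0$, where
\[
b_i(s):=\min\big\{\kb_i,\ \sqrt{s^2+1/\rho_i}-s\big\}\quad\text{if }\rho_i>0,\qquad b_i(s):=\kb_i\quad\text{if }\rho_i=0 .
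\]
\end{lem}

\begin{proof}
Let $M:=K-A+\delta I\succ0$. As in \citet[Lemma~1]{jiang}, symmetry and $\Sigma=I$ give $V_i^\delta=\int_0^\infty e_i^Te^{-2Mt}e_i\dd t=(M^{-1})_{ii}/2$. By the Cauchy--Schwarz inequality, $1/(M^{-1})_{ii}=\min\{v^TMv:v_i=1\}$. Taking the infimum over $\delta>0$ gives $1/(2V_i)=k_i+s_i$, which is \eqref{eq:Jsym}. For $k_i>0$, the derivative of \eqref{eq:Jsym} in $k_i$ has the sign of $\rho_ik_i^2+2\rho_is_ik_i-1$. This gives the best response.
\end{proof}

We now compare profiles on a logarithmic scale. This device is familiar from distributed power control~\citep{yates,sung}.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $\mathcal K_+:=\prod_i(0,\kb_i]$. It is complete under the metric $d(k,k'):=\max_j|\log(k_j/k_j')|$. By Lemma~\ref{lem:br}, the equilibria are exactly the fixed points in $\mathcal K_+$ of the map $T(k):=(b_i(s_i(k_{-i})))_{i\in[n]}$.

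Let $d(k,k')=r$, and let $s_i,s_i'$ be the corresponding values of \eqref{eq:s}. Since $-v^TAv\ge0$, passing from $k$ to $k'$ changes the expression minimized in \eqref{eq:s} by a factor between $e^{-r}$ and $e^r$. Hence $e^{-r}s_i\le s_i'\le e^rs_i$. So either $s_i=s_i'=0$, or both are positive and $|\log(s_i/s_i')|\le r$.

For $\rho_i>0$ and $0<s\le|a_{ii}|$,
\[
\left|\frac{\mathrm d\log\big(\sqrt{s^2+1/\rho_i}-s\big)}{\mathrm d\log s}\right|=\frac{s}{\sqrt{s^2+1/\rho_i}}\le q:=\max_j\bigg(\frac{\rho_ja_{jj}^2}{1+\rho_ja_{jj}^2}\bigg)^{1/2}<1 .
\]
Taking the minimum with $\kb_i$ does not increase this Lipschitz constant, and $b_i$ is constant if $\rho_i=0$. Thus $d(T(k),T(k'))\le q\,d(k,k')$, and Banach's theorem gives exactly one fixed point.
\end{proof}

\subsection{Role of the Assumptions}

The next result shows that passivity cannot be replaced by closed-loop stability in Theorem~\ref{thm:exist}. It also shows that none of symmetry, whiteness, and semidefiniteness can be deleted from Theorem~\ref{thm:unique}.

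\begin{thm}[Counterexamples]\label{thm:limits}
There are nodal games with each of the following properties.
\begin{enumerate}
\item[(a)] $n=5$, $\Sigma=I$, $A_k$ is Hurwitz for every action profile, and no pure strategy Nash equilibrium exists.
\item[(b)] $n=3$, $\Sigma=I$, $A$ is strictly diagonally dominant with negative diagonal, and there are at least three equilibria.
\item[(c)] $n=3$, $\Sigma\succ0$ is diagonal, $A$ is symmetric and strictly diagonally dominant with negative diagonal, and there are at least three equilibria.
\item[(d)] $n=2$, $\Sigma=I$, $A$ is symmetric, and there are at least two equilibria with a Hurwitz closed loop.
\end{enumerate}
\end{thm}

In (a)--(c), the extra nodes act as slowly decaying sources that drive players 1 and 2.

\begin{lem}[Costs under a slow source]\label{lem:slow}
Let $S\in\real^{r\times r}$ be skew-symmetric and $E\in\real^{2\times r}$. Let $M$ range over a compact set of $2\times2$ matrices with $-M$ Hurwitz. Consider
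\begin{equation}\label{eq:slow}
\dot x=-Mx+\epsilon E\xi,\qquad\dot\xi=(S-\epsilon^4I)\xi,
\end{equation}
with $(x(0),\xi(0))$ white. As $\epsilon\downarrow0$, we have $2\epsilon^2\,\E\int_0^\infty x_i^2\dd t\to(YY^T)_{ii}$ uniformly in $M$, where $MY+YS=E$.
\end{lem}

\begin{proof}
The spectra of $M$ and $-S$ are disjoint. So for small $\epsilon$, the equation $MY_\epsilon+Y_\epsilon(S-\epsilon^4I)=E$ has a unique solution, and $Y_\epsilon\to Y$ uniformly. The solution of \eqref{eq:slow} is
\begin{equation}\label{eq:split}
x(t)=\epsilon Y_\epsilon\xi(t)+e^{-Mt}\big(x(0)-\epsilon Y_\epsilon\xi(0)\big).
\end{equation}
The second term is uniformly bounded in the norm $(\E\int_0^\infty\|\cdot\|^2\dd t)^{1/2}$. For the first term, use $\E\int_0^\infty\xi\xi^T\dd t=I/(2\epsilon^4)$.
\end{proof}

We also use an elementary fact. If continuous costs converge uniformly on a compact set of profiles, then limit points of equilibria are equilibria of the limit game. Likewise, limit points of best responses to convergent opponent actions are best responses in the limit game.

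\begin{proof}[Proof of Theorem~\ref{thm:limits}]
\emph{(a)} Let all $\rho_i=0$. For a small $\eta>0$, take $\kb_1=2/5$ and $\kb_2=2\eta$, and write
\[
\mu_1:=k_1-\tfrac65\in[-\tfrac65,-\tfrac45],\qquad\mu_2:=k_2+2-\eta\in[2-\eta,2+\eta].
\]
Define $A$ so that the closed loop with $k_3=k_4=k_5=0$ is \eqref{eq:slow} with
\[
M=\begin{bmatrix}\mu_1&5/2\\-1&\mu_2\end{bmatrix},\qquad
S=\begin{bmatrix}0&0&0\\0&0&1\\0&-1&0\end{bmatrix},\qquad
E=\begin{bmatrix}5/2&2&0\\2&0&0\end{bmatrix}.
\]
For $\eta<1/12$, both $\tr M$ and $\Delta:=\det M=\mu_1\mu_2+5/2$ are positive. The closed loop is block triangular, and its lower block has negative definite symmetric part for all $k_3,k_4,k_5\ge0$. So $A_k$ is always Hurwitz.

The columns of $Y$ satisfy $Y_1=M^{-1}(5/2,2)^T$ and $Y_2+\iota Y_3=(M+\iota I)^{-1}(2,0)^T$. By Lemma~\ref{lem:slow}, the rescaled costs of players 1 and 2 converge uniformly to
\[
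F_1=\frac{4}{(\mu_1-\alpha)^2+\beta^2}+\frac{25(\mu_2-2)^2}{4\Delta^2},\qquad
F_2=\frac4D+\frac{(2\mu_1+5/2)^2}{\Delta^2},
\]
where
\[
D:=(\mu_1\mu_2+\tfrac32)^2+(\mu_1+\mu_2)^2,\qquad\alpha:=-\frac{5\mu_2}{2(1+\mu_2^2)},\qquad\beta:=1-\frac5{2(1+\mu_2^2)} .
\]
Here we used $D=|\det(M+\iota I)|^2=(1+\mu_2^2)[(\mu_1-\alpha)^2+\beta^2]$. We record three facts at $\mu_2=2$.
\begin{itemize}
\item We have $F_1=4/((\mu_1+1)^2+1/4)$. Its second derivative in $\mu_1$ is negative, since $(\mu_1+1)^2\le1/25<1/12$.
\item The difference $F_1(-\frac45,\mu_2)-F_1(-\frac65,\mu_2)$ vanishes and has positive derivative in $\mu_2$. Indeed, it equals $1+\alpha$ times a smooth positive function, plus $O((\mu_2-2)^2)$, and $\alpha(2)=-1$, $\alpha'(2)=3/10$.
\item We have $\partial F_2/\partial\mu_2=-2\mu_1/\Delta-4(4\mu_1^2+5\mu_1+4)/D^2$. This equals $24-15.04/1.45^2>0$ at $\mu_1=-\frac65$, and $16/9-10.24/1.45^2<0$ at $\mu_1=-\frac45$.
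\end{itemize}
Fix $\eta$ small. By the first fact, $F_1$ is strictly concave in $\mu_1$, so every best response of player 1 is an endpoint. By the other two facts, the unique best responses form the cycle
\[
\mu_1=-\tfrac65\ \mapsto\ \mu_2=2-\eta\ \mapsto\ \mu_1=-\tfrac45\ \mapsto\ \mu_2=2+\eta\ \mapsto\ \mu_1=-\tfrac65 .
\]
The limit game thus has no equilibrium. Hence we can fix $\epsilon>0$ such that the two-player game with $k_3=k_4=k_5=0$ has none. Finally, let $\kb_3=\kb_4=\kb_5=\zeta$. If the five-player game had an equilibrium for arbitrarily small $\zeta>0$, a limit point would be an equilibrium of that two-player game. So it has none for small $\zeta$.

\medskip
\emph{(b)} Take $\rho=(1/2,\,3/5,\,0)$, $\kb=(2,\,2,\,\epsilon^4/2)$, and
\[
A=\begin{bmatrix}-2&1&-\epsilon\\1&-2&3\epsilon\\0&0&-\epsilon^4/2\end{bmatrix},\qquad0<\epsilon<\tfrac13 .
\]
The network is strictly passive by Remark~\ref{rem:examples}. By Lemma~\ref{lem:convex}, the best response of player 3 is always $\kb_3$. Fix $k_3=\kb_3$. By the same lemma, the best responses $r_1(k_2)$ and $r_2(k_1)$ of the other two players are unique, and therefore continuous. Each fixed point of $\varphi(\kappa):=r_2(r_1(\kappa))$ gives an equilibrium.

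The closed loop is \eqref{eq:slow} with $S=0$, $E=(-1,3)^T$, and $M=\left[\begin{smallmatrix}k_1+2&-1\\-1&k_2+2\end{smallmatrix}\right]$. Put $\sigma(\kappa):=2-1/(\kappa+2)$. For $\{i,j\}=\{1,2\}$,
\[
Y=\frac{(1-k_2,\ 3k_1+5)^T}{\det M},\qquad\det M=(k_j+2)\big(k_i+\sigma(k_j)\big).
\]
Unless $i=1$ and $k_2=1$, the rescaled limit cost of player $i$ is thus a positive multiple of $(1+\rho_ik_i^2)/(k_i+\sigma(k_j))^2$, with a factor independent of $k_i$. Its unique minimizer is $1/(\rho_i\sigma(k_j))$. As $\epsilon\downarrow0$, we obtain
\[
r_1(k_2)\to\frac2{\sigma(k_2)}\quad\text{for }k_2\ne1,\qquad r_2(k_1)\to\frac5{3\sigma(k_1)}\quad\text{uniformly in }k_1 .
\]
At $k_2=1$, the first entry of $Y_\epsilon$ is $O(\epsilon^4)$. Then \eqref{eq:split} shows that $V_1\to(M^{-1})_{11}/2=1/(2(k_1+5/3))$ uniformly in $k_1$. The minimization in Lemma~\ref{lem:br} gives $r_1(1)\to(\sqrt{43}-5)/3<1$.

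The limit of $r_2$ is strictly decreasing with values in $[5/6,10/9]$. It equals $1$ at $k_1=1$ and $80/81<0.99$ at $k_1=6/5$. Also, $2/\sigma(0.99)>6/5$. For small $\epsilon$ we therefore have
\begin{equation}\label{eq:signs}
\varphi(0)>0,\qquad\varphi(0.99)<0.99,\qquad\varphi(1)>1,\qquad\varphi(2)<2 .
\end{equation}
The intermediate value theorem gives three fixed points.

\medskip
\emph{(c)} Fix $\epsilon$ as in (b), and replace the last row of $A$ by $(-\gamma^2\epsilon,\ 3\gamma^2\epsilon,\ -\epsilon^4/2)$. For small $\gamma>0$, the matrix is still strictly diagonally dominant. So player 3 still plays $\kb_3$, and $\varphi$ is still well defined and continuous. The costs converge uniformly to those of (b) as $\gamma\downarrow0$. Hence \eqref{eq:signs} persists for small $\gamma$, and there are at least three equilibria.

Now use $x_3/\gamma$ as the third state. This multiplies $J_3$ by a constant and leaves $J_1,J_2$ unchanged, so it preserves the equilibria. The new data are
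\[
A=\begin{bmatrix}-2&1&-\gamma\epsilon\\1&-2&3\gamma\epsilon\\-\gamma\epsilon&3\gamma\epsilon&-\epsilon^4/2\end{bmatrix},\qquad\Sigma=\diag(1,1,\gamma^{-2}).
\]
This matrix is symmetric, and it is strictly diagonally dominant for $\gamma<\epsilon^3/8$.

\medskip
\emph{(d)} Take $A=\left[\begin{smallmatrix}-2&\sqrt{10}\\\sqrt{10}&-2\end{smallmatrix}\right]$, $\rho_i=1$, and $\kb_i=4$. Put $s_i:=2-10/(k_j+2)$ for $j\ne i$. If $k_i+s_i>0$, then $K-A\succ0$ and $J_i=(1+k_i^2)/(2(k_i+s_i))$. Otherwise $J_i=\infty$, because $A-K$ has a nonnegative eigenvalue whose eigenvector has no zero entry. The minimizer over $k_i\ge0$ is $\sqrt{s_i^2+1}-s_i$. It equals $1$ when $k_j=3$ and $3$ when $k_j=1$. So $(1,3)$ and $(3,1)$ are both equilibria.
\end{proof}

\section{Decentralized Learning of Nash Equilibrium via Fixed Point Iteration}\label{sec:learning}

Throughout this section, Assumption~\ref{ass:sym} holds and $k^*$ is the unique equilibrium. \citet{jiang} propose projected gradient descent with unit step size. Uniqueness alone does not guarantee that this iteration converges. For $n=1$, $A=-1$, $\rho_1=4$, and $\kb_1=1$, the equilibrium is interior and \eqref{eq:Jsym} gives $J_1''(k^*)=8/\sqrt5>2$, so the equilibrium is repelling. We give a rule that needs no step size.

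\subsection{Implementation of the Action Updating Rule}

For a profile $k\in\mathcal K_+$, define
\begin{equation}\label{eq:p}
p_i(k):=\frac{2k_iJ_i(k)}{1+\rho_ik_i^2}=k_i\big[(K-A)^{-1}\big]_{ii}=\frac{k_i}{k_i+s_i(k_{-i})}\in(0,1].
\end{equation}
Starting from $k^{(0)}\in\mathcal K_+$, all players update simultaneously by
\begin{equation}\label{eq:rule}
k_i^{(l+1)}=\min\Bigg\{\kb_i,\ \sqrt{\frac{p_i(k^{(l)})}{\rho_i\big(2-p_i(k^{(l)})\big)}}\Bigg\},
\end{equation}
where the square root is read as $\infty$ if $\rho_i=0$. Put $\hat k_i:=\min\{\kb_i,\rho_i^{-1/2}\}$. Since $p_i\in(0,1]$, we have $0<k_i^{(l)}\le\hat k_i$ for $l\ge1$. Lemma~\ref{lem:br} gives $k_i^*\le\hat k_i$ as well. A player with $\rho_i=0$ reaches $k_i^*=\kb_i$ in one stage.

\begin{rem}[Information used by a player]
By the first expression in \eqref{eq:p}, player $i$ needs only $\rho_i$, $\kb_i$, its current gain, and its current cost. This is the same information that \citet[Proposition~1]{jiang} use to compute a gradient. In practice the cost would be estimated from local trajectories. Our analysis assumes that its exact value is available. \hfill$\square$
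\end{rem}

\subsection{Convergence of the Action Updating Rule}

Write $p_i^*:=p_i(k^*)$. We measure progress by
\[
W(k):=\sum_iW_i(k_i),\qquad W_i(\kappa):=\log\frac{1+\rho_i\kappa^2}{1+\rho_i(k_i^*)^2}-p_i^*\log\frac{\kappa}{k_i^*} .
\]

\begin{thm}[Convergence at a rate independent of the network]\label{thm:learn}
Let Assumption~\ref{ass:sym} hold and $k^{(0)}\in\mathcal K_+$. For all $l\ge1$, the iterates of \eqref{eq:rule} satisfy $W(k^{(l)})\le(2/3)^lW(k^{(0)})$, together with
\begin{equation}\label{eq:bounds}
\sum_i\rho_i\big(k_i^{(l)}-k_i^*\big)^2\le4W(k^{(l)}),\qquad
J_i(k^{(l)})\le e^{W(k^{(l)})}\min_{\kappa\in[0,\kb_i]}J_i\big(\kappa,k_{-i}^{(l)}\big)\quad\forall i .
\end{equation}
In particular, $k^{(l)}\to k^*$. If $k^{(0)}=\hat k$, then $W(k^{(0)})\le n\log2$. In that case, for $\varepsilon\in(0,1)$ and $l\ge\log_{3/2}(n/\varepsilon)$, every player's cost is at most $1+\varepsilon$ times its best response cost.
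\end{thm}

The proof uses a potential in the sense of \citet{monderer} for the logarithms of the costs. In the variables $\theta_i=\log k_i$, this potential is a difference of convex functions, and \eqref{eq:rule} is the concave--convex procedure of \citet{yuille} applied to it. Analyzing that procedure through Bregman divergences is also a known idea~\citep{faust}. The constant $2/3$ comes from Lemma~\ref{lem:curv} below. Define
\[
h(\theta):=\log\det\big(\diag(e^{\theta_1},\dots,e^{\theta_n})-A\big),\qquad
\Phi(k):=\sum_i\log(1+\rho_ik_i^2)-h(\log k),
\]
and let $g_i(\kappa):=2\rho_i\kappa^2/(1+\rho_i\kappa^2)$. By \eqref{eq:p}, $\nabla h(\log k)=p(k)$.

\begin{lem}[Potential function]\label{lem:pot}
On $\mathcal K_+$, the function $\Phi-\log J_i$ does not depend on $k_i$, and $k^*$ minimizes $\Phi$. Moreover, $g_i(k_i^*)\le p_i^*$, with equality if $k_i^*<\kb_i$.
\end{lem}

\begin{proof}
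By Cramer's rule, $J_i$ is the product of $(1+\rho_ik_i^2)/\det(K-A)$ and a positive factor that does not involve $k_i$. This is the first claim.

All best responses lie in the compact box $\prod_i[b_i(|a_{ii}|),\kb_i]\subset\mathcal K_+$. Letting the players best respond in turn moves any profile of $\mathcal K_+$ into this box without increasing $\Phi$. So $\Phi$ attains its minimum over $\mathcal K_+$. At a minimizer every player is best responding, so the minimizer is $k^*$ by Theorem~\ref{thm:unique}. The last claim is the first-order condition at $k^*$, since $k_i\,\partial\Phi/\partial k_i=g_i(k_i)-p_i(k)$.
\end{proof}

For $a,b\in(0,1)$, let $\kl(a,b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge0$ be the binary relative entropy.

\begin{lem}[Curvature of the log-determinant]\label{lem:curv}
For $\theta,\theta'\in\real^n$, with $p=\nabla h(\theta)$ and $p'=\nabla h(\theta')$,
\begin{equation}\label{eq:curv}
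h(\theta)-h(\theta')-p'^T(\theta-\theta')\ge\frac32\sum_i\kl\Big(\frac{p_i'}2,\frac{p_i}2\Big).
\end{equation}
\end{lem}

\begin{proof}
For fixed $\theta,\theta'$, both sides are continuous in $A\preceq0$, so we may assume $A\prec0$. Let $K=\diag(e^{\theta_i})$ and $Q:=K^{1/2}(K-A)^{-1}K^{1/2}$. Then $0\prec Q\prec I$ and $Q_{ii}=p_i$. Differentiating \eqref{eq:p} gives
\[
\nabla^2h(\theta)=\diag(p)-Q\circ Q .
\]
This is the familiar covariance matrix of a determinantal point process with kernel $Q$~\citep{kulesza}. We bound it in two ways.

First, $Q\circ Q\succeq0$ by the Schur product theorem, so $\nabla^2h\preceq\diag(p_i)$. Second, $Q^2\prec Q$ gives $\sum_{j\ne i}Q_{ij}^2<p_i(1-p_i)$. The Hessian is thus strictly diagonally dominant with diagonal entries $p_i(1-p_i)$, so $0\prec\nabla^2h\preceq2\diag(p_i(1-p_i))$. Averaging the two upper bounds with weights $2/3$ and $1/3$ yields
\begin{equation}\label{eq:hess}
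0\prec\nabla^2h(\theta)\preceq\tfrac23\diag\big(p_i(2-p_i)\big).
\end{equation}

In $\det(K-A)$, the coefficient of each product of distinct $k_i$ is a principal minor of $-A$ and is positive (the empty minor being $1$). Hence $h(\theta)\ge\sum_i\max\{\theta_i,0\}-c$ for some constant $c$, and $h(\theta)-v^T\theta$ is coercive for every $v\in(0,1)^n$. Together with \eqref{eq:hess}, this shows that $\nabla h$ is a diffeomorphism from $\real^n$ onto $(0,1)^n$. On that cube, the Legendre transform $\tilde h$ of $h$ satisfies $\nabla\tilde h(p)=\theta$ and
\[
\nabla^2\tilde h(p)=\big(\nabla^2h(\theta)\big)^{-1}\succeq\tfrac32\diag\Big(\frac1{p_i(2-p_i)}\Big)=\tfrac32\nabla^2\psi(p),
\]
where $\psi(p):=\sum_i\big[\frac{p_i}2\log\frac{p_i}2+(1-\frac{p_i}2)\log(1-\frac{p_i}2)\big]$. So $\tilde h-\frac32\psi$ is convex, which gives
\[
\tilde h(p')-\tilde h(p)-\theta^T(p'-p)\ge\tfrac32\big[\psi(p')-\psi(p)-\nabla\psi(p)^T(p'-p)\big].
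\]
The bracket equals $\sum_i\kl(p_i'/2,p_i/2)$. Substituting $\tilde h(p)=p^T\theta-h(\theta)$ and $\tilde h(p')=p'^T\theta'-h(\theta')$ gives \eqref{eq:curv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $k\in\mathcal K_+$, $\theta=\log k$, $\theta^*=\log k^*$, and $p=p(k)$. By definition,
\begin{equation}\label{eq:Wsplit}
W(k)=\big[\Phi(k)-\Phi(k^*)\big]+\big[h(\theta)-h(\theta^*)-(p^*)^T(\theta-\theta^*)\big].
\end{equation}
By Lemmas~\ref{lem:pot} and~\ref{lem:curv}, both brackets are nonnegative and $W(k)\ge\frac32\sum_i\kl(p_i^*/2,p_i/2)$. Let $k^+$ be the result of one update. To obtain $W(k^+)\le\frac23W(k)$, it suffices to show that
\begin{equation}\label{eq:step}
W_i(k_i^+)\le\kl(p_i^*/2,\,p_i/2)\qquad\forall i\in[n].
\end{equation}
If $\rho_i=0$, then $k_i^+=k_i^*$ and the left-hand side is zero. If $\rho_i>0$, expanding the logarithms gives, for all $\kappa>0$,
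\[
W_i(\kappa)=\kl\Big(\frac{p_i^*}2,\frac{g_i(\kappa)}2\Big)-\kl\Big(\frac{p_i^*}2,\frac{g_i(k_i^*)}2\Big)\le\kl\Big(\frac{p_i^*}2,\frac{g_i(\kappa)}2\Big).
\]
Let $\tilde k_i$ be the square root in \eqref{eq:rule}. It satisfies $g_i(\tilde k_i)=p_i$, so $W_i(\tilde k_i)\le\kl(p_i^*/2,p_i/2)$. The point $k_i^+=\min\{\kb_i,\tilde k_i\}$ lies between $k_i^*$ and $\tilde k_i$. Since $W_i$ is convex in $\log\kappa$ and vanishes at $k_i^*$, we get $W_i(k_i^+)\le\max\{0,W_i(\tilde k_i)\}$. This proves \eqref{eq:step}.

Next, let $0<k_i\le\hat k_i$. Lemma~\ref{lem:pot} gives $(g_i(k_i^*)-p_i^*)\log(k_i/k_i^*)\ge0$. Since $W_i'(\kappa)=(g_i(\kappa)-p_i^*)/\kappa$, it follows that
\[
W_i(k_i)\ge\int_{k_i^*}^{k_i}\frac{g_i(\kappa)-g_i(k_i^*)}{\kappa}\dd\kappa
=\int_{k_i^*}^{k_i}\frac{2\rho_i(\kappa+k_i^*)(\kappa-k_i^*)}{\kappa(1+\rho_i\kappa^2)(1+\rho_i(k_i^*)^2)}\dd\kappa\ge\frac{\rho_i}4(k_i-k_i^*)^2 .
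\]
The last step uses $\rho_i\kappa^2\le1$ and $\rho_i(k_i^*)^2\le1$. Summing over $i$ gives the first bound in \eqref{eq:bounds}.

If $\kappa$ is the best response to $k_{-i}$, then Lemma~\ref{lem:pot} and \eqref{eq:Wsplit} give
\[
\log J_i(k)-\log J_i(\kappa,k_{-i})=\Phi(k)-\Phi(\kappa,k_{-i})\le\Phi(k)-\Phi(k^*)\le W(k),
\]
which is the second bound.

Finally, $k_i^*\le\hat k_i$ gives $W_i(\hat k_i)\le\log(1+\rho_i\hat k_i^2)\le\log2$. So if $k^{(0)}=\hat k$ and $l\ge\log_{3/2}(n/\varepsilon)$, then $e^{W(k^{(l)})}\le2^\varepsilon\le1+\varepsilon$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusion}

When each player chooses one bounded nonnegative gain, passivity guarantees a pure strategy Nash equilibrium for any initial distribution with finite second moments. Closed-loop stability does not. For nodal networks with a symmetric negative semidefinite state matrix and a white initial state, the equilibrium is unique, and the players can learn it from their exact costs at a rate independent of the network.

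Three questions remain open. Lemma~\ref{lem:convex} uses the fact that the gain is a scalar, and we do not know whether equilibria exist in all passive networks when players choose matrix gains. General passive networks can have several equilibria, and we have no convergent decentralized rule for them. Finally, a version of Theorem~\ref{thm:learn} with sampled costs would bound the number of trajectories that the players need.

\end{document}
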